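\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\E{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\cA{{\cal A}}
\def\cC{{\cal C}}
\def\cS{{\cal S}}
\def\cN{{\cal N}}
\def\tr{\mathop{\rm tr}}
\def\Cov{\mathop{\rm Cov}}

\begin{document}
\title{Compress-and-Forward Is Asymptotically Optimal for Many Gaussian Relays with Fixed-Rate Digital Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source reaches its destination through $n$ single-antenna Gaussian relays with independent noises, each having its own digital link, and possibly also through a direct link. The relays may know the codebook and apply arbitrary mappings. We prove that Gaussian compress-and-forward comes within $O(n^{-1/6})$ of the capacity whenever the relay gains are bounded and the total signal-to-noise ratio after compression grows at least linearly in $n$. This covers identical relays with any fixed positive link rate. The compressions need no knowledge of the individual gains or of the direct link. The result extends to the capacity region with a fixed number of sources. The converse rests on an entropic central limit theorem whose error per dimension is independent of the dimension. Some condition on the link rates is necessary: when a large total rate is spread over sufficiently many relays, a modified scheme beats Gaussian compress-and-forward by more than $1/8$ bit.
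\end{abstract}

\section{Introduction}

In the relay channel \cite{van71}, a relay that cannot decode the message can still send the destination a compressed version of what it hears. This is the {\it compress-and-forward} strategy of Cover and El Gamal \cite{covelg79}. Xie \cite{xie09} observed that the destination need not recover the compressions before the message, so that a relay can choose its compression without knowing the direct link. Suppose that $n$ relays observe $Y_1,\ldots,Y_n$, that the destination observes $Y$, that these are conditionally independent given the input $X$, and that relay $i$ has a digital link of rate $R_i$ to the destination. Then Xie's multiple-relay rate becomes
\begin{equation}
\label{cf}
R<\min_{\cS\subseteq\{1,\ldots,n\}}\Big\{I(X;Y,\hat Y_{\cS^c})+\sum_{i\in\cS}\big[R_i-I(Y_i;\hat Y_i|X)\big]\Big\},
\end{equation}
where $\hat Y_i$ is the compressed version of $Y_i$. See \cite{wuxie13} for a proof, and also \cite{sssk08,nnc11}.

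Xie asked whether the new freedom increases the rate, and Wu and Xie \cite{wuxie13} showed that it does not. A more basic question remains. Can {\it any} scheme do better than compression, in the situation for which compression was designed, where there are many relays and none of them can decode?

For Gaussian inputs, the answer is negative if the relays are forbidden to know the codebook \cite{sssk08,azcs19}. That assumption excludes partial decoding, list decoding, and codes matched to the quantizers. Without it, the published approximations rely on the cut-set bound, and in general their gaps grow with $n$ \cite{adt11,nnc11,zxyc16,cheozg14}. Sharper results are known when the relays reach the destination by a coherent multiple-access channel, where amplify-and-forward is effective \cite{gasvet05,niedig13}. For digital links, converses below the cut-set bound have been developed for one relay \cite{wbo19,liuozg20,egn22} and for two \cite{wops19,gll26}, and in general they do not meet \eqref{cf}.

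In this paper, we settle the question for large Gaussian networks with fixed link rates. In the simplest case, each relay has signal-to-noise ratio $P$ and link rate $R_0>0$, and the direct link is fixed. We show that the capacity is
\begin{equation}
\label{simple}
C=\frac12\log\big(nP(1-e^{-2R_0})\big)+O(n^{-1/6}),
\end{equation}
and that \eqref{cf} attains it. All logarithms are natural. The cut-set bound is $\frac12\log(nP)+o(1)$, so it misses the capacity by $-\frac12\log(1-e^{-2R_0})$, which is arbitrarily large for small $R_0$. In the limit, knowledge of the codebook is worth nothing to the relays, and neither is knowledge of the direct link.

Formula \eqref{simple} resembles the asymptotics of Clarke and Barron \cite{clabar90}, with $n(1-e^{-2R_0})$ as the Fisher information. Fisher information bounds for quantized observations are well known \cite{bho20}. The obstacle is the order of limits. The block length tends to infinity first, and the input is an arbitrary codebook, so neither a smooth prior nor fixed-dimensional asymptotic normality is available. We prove the two halves of asymptotic normality that are needed, a central limit theorem for the score and a lower bound on the log-likelihood, both uniformly in the dimension.

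What if the link rates shrink quickly as $n$ grows? Then the conclusion can fail. In Section \ref{further}, the source chooses its signal so that the quantization errors of the relays cancel, and gains a constant over Gaussian compress-and-forward.

\section{The Single Source Case}

The channel is
$$
Y=g_0X+Z,\qquad Y_i=g_iX+Z_i,\quad i=1,\ldots,n,
$$
where all variables are real and the noises are standard Gaussian, independent across nodes and time. The gains are fixed and known. We normalize them so that $|g_i|\le1$ for $i\geq 1$. The direct gain $g_0$ is arbitrary, and may be zero.

A code of length $T$ has codewords of energy at most $TP$. Relay $i$ maps its $T$ observations to an index $M_i$ with at most $e^{TR_i}$ values, by any mapping. The destination decodes from its own observations and $M_1,\ldots,M_n$. The capacity $C$ is the supremum of the rates at which the average error probability can be made to vanish as $T\to\infty$. Let
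$$
\gamma_i=1-e^{-2R_i},\qquad \Gamma=g_0^2+\sum_{i=1}^n\gamma_ig_i^2 .
$$

\begin{theorem}
\label{th1}
Suppose that $\Gamma\ge\kappa n$ for some $\kappa>0$, and let
\begin{equation}
\label{eps}
\epsilon_n=\Big(6+\frac{3}{2\kappa}\Big)n^{-1/6}+\frac1P\,n^{-5/6},\qquad
\theta_n=\frac{2+2\log(1+nP)}{\kappa n}.
\end{equation}
Then $C\le\frac12\log(1+P\Gamma)+\epsilon_n$. If $\theta_n\le1/2$, then compress-and-forward achieves every rate below $\frac12\log(1+P\Gamma)-\theta_n$.
\end{theorem}

In the scheme, the input is Gaussian, and $\hat Y_i$ is $Y_i$ plus independent Gaussian noise of variance $1/(e^{2(1-\theta_n)R_i}-1)$. This variance depends on the relay's own link rate and on $n$, $P$ and $\kappa$, but on none of the gains. Taking $g_i=1$, $R_i=R_0$ and $\kappa=1-e^{-2R_0}$ gives \eqref{simple}. We have not optimized $\epsilon_n$, which is small only for very large $n$.

\section{Extension to Multiple Relayed Sources}

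Now let $K$ sources send independent messages at rates $r_1,\ldots,r_K$, each with power $P$. With $X\in\RR^K$ denoting their inputs, the channel is
$$
Y=G_0X+Z,\qquad Y_i=g_i^{\top}X+Z_i,\quad i=1,\ldots,n,
$$
where $g_i\in\RR^K$ has Euclidean norm $|g_i|\le1$. The matrix $G_0$ is arbitrary, so the destination may have any number of antennas. This is the uplink of a cloud radio access network. Let
$$
\Gamma=G_0^\top G_0+\sum_{i=1}^n\gamma_ig_ig_i^\top,\qquad
f(\cA)=\frac12\log\det(I+P\Gamma_\cA),
$$
where $\Gamma_\cA$ is the principal submatrix indexed by $\cA\subseteq\{1,\ldots,K\}$.

\begin{theorem}
\label{th2}
Suppose that $\Gamma\succeq\kappa nI$ for some $\kappa>0$. Let $\epsilon_n$ be as in \eqref{eps}, and let $\theta=(2+2K\log(1+nP))/(\kappa n)$. Every achievable rate vector satisfies
\begin{equation}
\label{outer}
\sum_{k\in\cA}r_k\le f(\cA)+|\cA|\,\epsilon_n\quad\mbox{for all nonempty }\cA.
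\end{equation}
If $\theta\le1/2$, then compress-and-forward achieves every rate vector satisfying
\begin{equation}
\label{inner}
\sum_{k\in\cA}r_k< f(\cA)-|\cA|\,\theta\quad\mbox{for all nonempty }\cA.
\end{equation}
\end{theorem}

Theorem \ref{th1} is the case $K=1$. The achievability part is a routine evaluation of a known bound. The new part is \eqref{outer}.

\subsection{Achievability}

The multiple-source form of \eqref{cf} \cite{nnc11,zxyc16} says that, for independent inputs, a rate vector is achievable if
\begin{equation}
\label{cfK}
\sum_{k\in\cA}r_k<I(X_\cA;Y,\hat Y_{\cS^c}|X_{\cA^c})+\sum_{i\in\cS}\big[R_i-I(Y_i;\hat Y_i|X)\big]
\end{equation}
for all nonempty $\cA$ and all $\cS$. Take Gaussian inputs and additive Gaussian compression noises with $I(Y_i;\hat Y_i|X)=(1-\theta)R_i$. The total noise in $\hat Y_i$ then has inverse variance $1-e^{-2(1-\theta)R_i}\ge(1-\theta)\gamma_i$.

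Fix $\cA$ and $\cS$, and put $w=\sum_{i\in\cS}\gamma_i$ and $\Gamma'=\Gamma-\sum_{i\in\cS}\gamma_ig_ig_i^\top$. Since $R_i\ge\gamma_i/2$, the right side of \eqref{cfK} is at least
$$
f(\cA)-\delta+\frac{|\cA|}{2}\log(1-\theta)+\frac{\theta w}{2},\qquad
\delta=f(\cA)-\frac12\log\det(I+P\Gamma'_\cA).
$$
If $w\le\kappa n/2$, then $\Gamma'\succeq(\kappa n/2)I$ and $\tr(\Gamma-\Gamma')\le w$, so concavity of $\log\det$ gives $\delta\le w/(\kappa n)$. Otherwise,
$$
\delta\le\frac K2\log(1+nP)\le \frac{w}{\kappa n}K\log(1+nP).
$$
In both cases $\delta\le\theta w/2$. As $\frac12\log(1-\theta)\ge-\theta$, this proves \eqref{inner}.

\subsection{Two dimension-free lemmas}

Write $\|U\|=(\E|U|^2)^{1/2}$, and let $D(U\|\cN(0,F))$ be the relative entropy of the law of $U$ from the Gaussian law $\cN(0,F)$. The letter $N$, with or without decorations, denotes a standard Gaussian vector. We use the following standard facts.
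\begin{itemize}
\item[(a)] For probability laws $\nu,\nu'$ and a function $\varphi$, $\log\E_\nu e^\varphi\ge\E_{\nu'}\varphi-D(\nu'\|\nu)$.
\item[(b)] If $N$ is independent of $U$, then $I(U;U+N)\le\frac12\|U\|^2$.
\item[(c)] (Talagrand \cite{tal96}) Any $U$ can be coupled with $N$ so that $\|U-N\|^2\le2D(U\|\cN(0,I))$.
\item[(d)] (Gross \cite{gro75}) If $U$ has a smooth positive density $p$, then $D(U\|\cN(0,F))\le\frac12\|F^{1/2}\nabla\log p(U)+F^{-1/2}U\|^2$.
\item[(e)] (Hermite expansion) If $N=\rho N'+\sqrt{1-\rho^2}N''$ with $N',N''$ independent, and $\Phi(N')$ is orthogonal to all affine functions of $N'$, then $\|\E[\Phi(N')|N]\|\le\rho^2\|\Phi(N')\|$.
\end{itemize}

The first lemma is the central limit theorem. The idea of showing that the score of a sum is nearly linear comes from Johnson and Barron \cite{johbar04}. Other high-dimensional entropic limit theorems, under boundedness or log-concavity, are in \cite{emz20}. Here the bound must be linear in the dimension, for summands that may be discrete.

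\begin{lemma}
\label{clt}
Let $U_1,\ldots,U_n$ be independent centered vectors in $\RR^d$ with $\E e^{\langle\xi,U_i\rangle}\le e^{|\xi|^2/2}$ for all $\xi$. Let $S$ be the sum of the $U_i$ and an independent $\cN(0,G)$ vector, where $G\succeq\lambda I$ and $\lambda>0$. Then
$$
D\big(S\|\cN(0,\Cov S)\big)\le 2d\,n^{3/2}/\lambda^2 .
$$
\end{lemma}

\begin{IEEEproof}
By data processing, we may assume that $S=\sum_iU_i+\sqrt\lambda N$. Let $\rho=n^{-1/4}$, and split $N=\rho N'+\sqrt{1-\rho^2}N''$ with $N',N''$ independent. Define
$$
O_i=U_i+\rho\sqrt\lambda N',\qquad m_i=\E[U_i|O_i].
$$
The same $N'$ is used for every $i$. Since $S-O_i$ is independent of $(U_i,O_i)$, we have $\E[U_i|S]=\E[m_i|S]$.

Apply (a) to the conditional law of $U_i$ given $O_i$, with $\varphi=\langle m_i,\cdot\rangle$. Averaging gives $\|m_i\|^2\le2I(U_i;O_i)$. The hypothesis implies $\|U_i\|^2\le d$, so by (b),
$$
\|m_i\|^2\le \eta:=d/(\rho^2\lambda).
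$$
Let $\Phi(N')=\sum_i\E[m_i|N']$. Then $\E\Phi=0$ and $\|\Phi\|\le n\sqrt\eta$. The $m_i$ are independent given $N'$, so
$$
\Big\|\sum_im_i-\Phi(N')\Big\|\le\sqrt{n\eta}.
$$
The linear part of $\Phi$ is $AN'$, where $A=\sum_i\E[m_iN'^\top]$. By (e),
$$
\big\|\E[\Phi(N')|N]-\rho AN\big\|\le\rho^2n\sqrt\eta=\sqrt{n\eta}.
$$
As $N'\to N\to S$ is a Markov chain, conditioning on $S$ now gives
\begin{equation}
\label{lin}
\E\Big[\sum_iU_i\,\Big|\,S\Big]=\rho A\,\E[N|S]+\Delta,\qquad\|\Delta\|^2\le4n\eta=\frac{4dn^{3/2}}{\lambda}.
\end{equation}

The error $U_i-m_i$ is orthogonal to $O_i$. Hence $\rho\sqrt\lambda\,\E[m_iN'^\top]=\Cov(U_i-m_i)$, and the matrix $F'=\lambda I+\rho\sqrt\lambda A$ is symmetric with $F'\succeq\lambda I$. The density $p$ of $S$ satisfies $\nabla\log p(S)=-\E[N|S]/\sqrt\lambda$. Adding $\sqrt\lambda\,\E[N|S]$ to both sides of \eqref{lin}, we obtain
$$
S=-F'\,\nabla\log p(S)+\Delta .
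$$
By (d), $D(S\|\cN(0,F'))\le\frac12\|F'^{-1/2}\Delta\|^2\le2dn^{3/2}/\lambda^2$. Among centered Gaussian laws, the relative entropy is smallest at the covariance of $S$.
\end{IEEEproof}

The second lemma bounds a log-moment generating function from below by its quadratic approximation, at a random Gaussian argument. The use of (c) to remove a weak dependence follows Polyanskiy and Wu \cite{polwu16}.

\begin{lemma}
\label{curv}
Let $W\in\RR^T$ and $M$ satisfy $\E[W|M]=0$ and $\|W\|^2\le T$. Suppose that for some $\sigma,\beta>0$, with $N$ independent of $(W,M)$,
\begin{equation}
\label{pin}
\big\|\E[W\,|\,M,\sigma W+N]\big\|^2\le\beta T .
\end{equation}
For each fixed vector $u$, let $\psi_M(u)=\log\E[e^{\langle W,u\rangle}|M]$. If $\xi\sim\cN(0,\Sigma)$ is jointly distributed with $M$, and $\Sigma\preceq\sigma^2I$, then
$$
\E\,\psi_M(\xi)\ge\frac12\tr(\Sigma\Cov W)-\sqrt{\beta T}\Big(\sigma\sqrt{2I(\xi;M)}+\sigma^2\sqrt T\Big).
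$$
\end{lemma}

\begin{IEEEproof}
Only the joint law of $(M,\xi)$ matters on the left. Applying (c) conditionally on $M$, on the range of $\Sigma$, construct $N$ independent of $M$ with
$$
\|\xi-\Sigma^{1/2}N\|^2\le2\sigma^2I(\xi;M).
$$
Draw $W$ from its law given $M$, conditionally independently of $(\xi,N)$. Then $N$ is independent of $(W,M)$. Put
$$
\xi'=\Sigma W+\Sigma^{1/2}N,\qquad m=\E[W|M,\xi'].
$$
Since $\Sigma\preceq\sigma^2I$, the observation $\xi'$ is a stochastically degraded version of $\sigma W+N$. Thus $\|m\|^2\le\beta T$. By (a),
$$
\psi_M(\xi)\ge\langle m,\xi\rangle-D(P_{W|M,\xi'}\|P_{W|M}),
$$
and therefore
$$
\E\,\psi_M(\xi)\ge\E\langle m,\xi'\rangle-I(W;\xi'|M)-\|m\|\,\|\xi-\xi'\|.
$$
The first term equals $\E\langle W,\xi'\rangle=\tr(\Sigma\Cov W)$. By (b), the mutual information is at most half of this. Finally, $\|\xi-\xi'\|\le\sigma\sqrt{2I(\xi;M)}+\sigma^2\sqrt T$.
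\end{IEEEproof}

\subsection{The converse}

From here to the end of the section, $X$, $Y$ and $Y_i$ denote whole blocks of length $T$. Thus $X\in\RR^d$ with $d=KT$, and $Y_i=H_iX+Z_i$, where $H_i=I_T\otimes g_i^\top$ has operator norm at most one.

\begin{proposition}
\label{prop}
Let $\Gamma\succeq\mu I$ with $\mu>0$, and let $0<\lambda\le n$. For every $T$, every random $X$ with $|X|^2\le dP$, and all relay mappings of rates $R_i$,
$$
\frac1TI(X;Y,M_1,\ldots,M_n)\le\frac12\log\det(P\Gamma)+K\Big(\frac{3\lambda}{2\mu}+\frac{6n^{3/2}}{\lambda^2}+\frac1{P\lambda}\Big).
$$
\end{proposition}

This implies \eqref{outer}. By Fano's inequality, $T\sum_{k\in\cA}r_k\le I(X_\cA;Y,M_1,\ldots,M_n|X_{\cA^c})+o(T)$. For each value of $X_{\cA^c}$, its contribution can be subtracted from $Y$ and absorbed into the relay mappings. What remains is a channel of the same form with matrix $\Gamma_\cA\succeq\kappa nI$. Apply the proposition to it with $\mu=\kappa n$ and $\lambda=n^{5/6}$.

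\begin{IEEEproof}[Proof of Proposition \ref{prop}]
Replace $Y$ by the stronger observation
$$
Y'=G^{1/2}X+Z_0,\qquad G=I_T\otimes(G_0^\top G_0+\lambda I),
$$
where $Z_0$ is independent standard noise. Let $P_x$ be the law of $(Y',M_1,\ldots,M_n)$ under the input $x$. Let $\pi$ be the density of $\cN(0,PI)$ on $\RR^d$, and let $Q=\int P_{x'}\pi(x')dx'$. The mutual information is at most $\E D(P_X\|Q)$. It therefore suffices to bound $D(P_x\|Q)$ for one fixed $x$ with $|x|^2\le dP$. All expectations below are taken under this input.

{\it Step 1: Refining the relay messages.} To obtain \eqref{pin}, we add to each message a weak Gaussian observation. This is the pinning device of \cite{eld20,elamon22}. Let $\sigma^2=2/\lambda$ and $L=\lceil\lambda^2/n\rceil$. With $N_i$ independent of everything else, let
$$
e_i(\tau)=\big\|Z_i-\E[Z_i\,|\,M_i,\sqrt\tau Y_i+N_i]\big\|^2 .
$$
This is a nonincreasing function with values in $[0,T]$. Hence some $\tau_i\in\{0,\sigma^2,\ldots,(L-1)\sigma^2\}$ satisfies $e_i(\tau_i)-e_i(\tau_i+\sigma^2)\le T/L$. Note that $\sum_i\tau_i\le2\lambda$. Define
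$$
\tilde M_i=(M_i,\sqrt{\tau_i}Y_i+N_i),\quad \hat Z_i=\E[Z_i|\tilde M_i],\quad W_i=Z_i-\hat Z_i,\quad\Omega_i=\Cov\hat Z_i .
$$
Then $\Cov W_i=I-\Omega_i$. Signal-to-noise ratios of independent Gaussian observations add, so $(W_i,\tilde M_i)$ satisfies \eqref{pin} with $\beta=1/L$.

We have $I(Z_i;\tilde M_i)\le TR_i+\frac T2\log(1+\tau_i)$. The Gaussian rate-distortion bound gives $e_i(\tau_i)\ge Te^{-2R_i}/(1+\tau_i)$, and so
\begin{equation}
\label{trace}
\tr\Omega_i=T-e_i(\tau_i)\le T(\gamma_i+\tau_i).
\end{equation}
Let $\tilde P_{x'}$ be the law of $(Y',\tilde M_1,\ldots,\tilde M_n)$ under the input $x'$, with the same numbers $\tau_i$ for every $x'$. Let $\tilde Q=\int\tilde P_{x'}\pi(x')dx'$. By data processing, $D(P_x\|Q)\le D(\tilde P_x\|\tilde Q)$.

{\it Step 2: The likelihood ratio.} The likelihood ratio of $\tilde M_i$, for the input $x+h$ against $x$, is $\E[e^{\langle Z_i,H_ih\rangle-|H_ih|^2/2}|\tilde M_i]$. Let $\psi_i(u)=\log\E[e^{\langle W_i,u\rangle}|\tilde M_i]\ge0$. By independence, $d\tilde P_{x+h}/d\tilde P_x=e^{\ell(h)}$, where
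\begin{align*}
\ell(h)&=\langle S,h\rangle-\frac12h^\top Gh+\sum_i\Big[\psi_i(H_ih)-\frac12|H_ih|^2\Big],\\
S&=G^{1/2}Z_0+\sum_iH_i^\top\hat Z_i .
\end{align*}
Consequently,
\begin{equation}
\label{free}
-D(\tilde P_x\|\tilde Q)=\E\log\int e^{\ell(h)}\pi(x+h)\,dh .
\end{equation}
The score $S$ has covariance $F=G+\sum_iH_i^\top\Omega_iH_i\succeq\lambda I$.

{\it Step 3: A Gaussian perturbation of the codeword.} By Jensen's inequality, $\E e^{\langle\xi,H_i^\top\hat Z_i\rangle}\le e^{|\xi|^2/2}$, so Lemma \ref{clt} applies to $S$. By (c), there is $S^*\sim\cN(0,F)$, coupled with $S$, such that $\|F^{-1/2}(S-S^*)\|^2\le4dn^{3/2}/\lambda^2$. Both $F^{-1/2}S$ and $F^{-1/2}S^*$ have squared norm $d$, so
\begin{equation}
\label{corr}
\E[S^\top F^{-1}S^*]\ge d-2dn^{3/2}/\lambda^2 .
\end{equation}
With $N$ independent of everything else, put
$$
h^*=F^{-1}S^*+F^{-1/2}N .
$$
Its marginal law is exactly $\cN(0,2F^{-1})$. Given $S^*$ and the observations, its law is $\cN(F^{-1}S^*,F^{-1})$. Applying Jensen's inequality to \eqref{free} with this conditional density,
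$$
-D(\tilde P_x\|\tilde Q)\ge\E\,\ell(h^*)+\E\log\pi(x+h^*)+\frac12\log\det(2\pi eF^{-1}).
$$
Since $|x|^2\le dP$ and $\E|h^*|^2\le2d/\lambda$, this gives
\begin{equation}
\label{var}
D(\tilde P_x\|\tilde Q)\le\frac12\log\det(PF)+\frac d{P\lambda}-\E\,\ell(h^*).
\end{equation}

{\it Step 4: The expected log-likelihood.} The $\tilde M_i$ are independent, so
$$
\sum_iI(h^*;\tilde M_i)\le I(h^*;\tilde M_1,\ldots,\tilde M_n)\le I(h^*;S^*)=\frac d2\log2\le\frac d2 .
$$
Apply Lemma \ref{curv} to $\xi=H_ih^*$, whose covariance is $2H_iF^{-1}H_i^\top\preceq\sigma^2I$. Summing over $i$ and using the Cauchy--Schwarz inequality,
$$
\sum_i\E\Big[\psi_i(H_ih^*)-\frac12|H_ih^*|^2\Big]\ge-\sum_i\tr(F^{-1}H_i^\top\Omega_iH_i)-\sqrt{\frac TL}\Big(\sigma\sqrt{nd}+n\sigma^2\sqrt T\Big).
$$
Since $T\le d$ and $n\sigma^2\ge1$, the last term is at most $2n\sigma^2d/\sqrt L\le4dn^{3/2}/\lambda^2$ in magnitude. Also $\frac12\E[h^{*\top}Gh^*]=\tr(F^{-1}G)$. The traces add up to $\tr(F^{-1}F)=d$, which cancels the term $d$ in \eqref{corr}. Hence
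\begin{equation}
\label{ell}
\E\,\ell(h^*)\ge-6dn^{3/2}/\lambda^2 .
\end{equation}

{\it Step 5: The determinant.} The matrix $F$ has $T$ diagonal blocks of size $K\times K$, one for each time. By \eqref{trace}, their average satisfies
$$
\bar F=G_0^\top G_0+\lambda I+\sum_i\frac{\tr\Omega_i}{T}g_ig_i^\top\preceq\Gamma+3\lambda I\preceq\Big(1+\frac{3\lambda}\mu\Big)\Gamma .
$$
Fischer's inequality and concavity of $\log\det$ give
$$
\log\det(PF)\le T\log\det(P\bar F)\le T\log\det(P\Gamma)+3d\lambda/\mu .
$$
Substituting this and \eqref{ell} into \eqref{var} completes the proof.
\end{IEEEproof}

The proof uses the link of relay $i$ only through the bound $I(Y_i;M_i|X=x)\le TR_i$. Both theorems therefore remain true if each link is a separate discrete memoryless channel of capacity $R_i$. Also, for fixed $K$ and $P$, Proposition \ref{prop} and \eqref{inner} leave a vanishing gap whenever $\mu/n^{3/4}\to\infty$. For identical relays, this allows any link rate with $n^{1/4}R_0\to\infty$.

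\section{Further Improvement}
\label{further}

It is natural to guess that $\Gamma\to\infty$ alone makes Gaussian compress-and-forward asymptotically optimal. We show that this is false. Take one source, no direct link, $g_i=1$ and $R_i=B/n$, and denote the capacity by $C_n(B)$. Then $\Gamma\le 2B$, and $\Gamma\to2B$ as $n\to\infty$. With a Gaussian input of power $P$ and Gaussian compressions, the rate \eqref{cf} is at most $\frac12\log(1+2PB)$. To see this, take $\cS=\{i:I(Y_i;\hat Y_i|X)>R_i\}$.

\begin{theorem}
\label{th3}
Let $q=1-1/e$. For every $P>0$,
$$
\liminf_{B\to\infty}\Big[\limsup_{n\to\infty}C_n(B)-\frac12\log(1+2PB)\Big]\ge\frac{q+\log q}{2}=0.0867\ldots,
$$
which is more than $1/8$ bit.
\end{theorem}

The scheme applies \eqref{cf} to long blocks with a structured input. The relays share $k$ quantization codebooks, each so sparse that a relay almost never finds a word matching its observation. A rare match identifies a word that the source selected in advance. The source can then correlate the selected words as it likes, as in Marton's broadcast code \cite{mar79}. We first treat finite alphabets, and write $V^l=(V_1,\ldots,V_l)$.

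\begin{lemma}
\label{plant}
Let the relays observe independent outputs of a finite channel $p(y_1|x)$, and have links of rate $B/n$. Let $(X,V_1,\ldots,V_k)$ be finite-valued, with $\E X^2<P$ and with a law invariant under permutations of the $V_l$. Let $Y_1$ be jointly distributed with $(X,V_1)$, with conditional law $p(y_1|x)$ given $X$. Put
$$
a=I(V_1;Y_1|X),\qquad b_l=I(V_1;Y_1)-a-I(V_l;V^{l-1}),
$$
and suppose that all $b_l>0$. If $J$ is binomial with parameters $k$ and $q$, then
$$
\limsup_{n\to\infty}C_n(B)\ge\min\Big\{\E\sum_{l\le J}b_l,\ B-ka\Big\}.
$$
\end{lemma}

\begin{IEEEproof}
Fix $\epsilon>0$ with $3\epsilon<\min_lb_l$. Let $t\to\infty$, and choose joint types of length $t$ that converge to the law of $(X,V^k)$ and have the same support.

{\it Codebooks.} Draw $({\bf x},{\bf v}_1,\ldots,{\bf v}_k)$ uniformly from the type class. For large $t$, $\bf x$ meets the power constraint. Let $L=\lceil e^{t(I(V_1;Y_1)-a-3\epsilon)}\rceil$, and draw $m_1,\ldots,m_k$ independently and uniformly from $\{1,\ldots,L\}$. Codebook $\cC_l$ has ${\bf v}_l$ in position $m_l$. Its other $L-1$ words are independent and uniform on the type class of ${\bf v}_l$. We use \eqref{cf} with $\cC=(\cC_1,\ldots,\cC_k)$ as a time-sharing variable \cite{nnc11}, and with the conditional law of $\bf x$ given $\cC$ as the input distribution.

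We claim that for every set $\cA\subseteq\{1,\ldots,k\}$,
\begin{equation}
\label{ent}
H(m_\cA|\cC)\ge t\sum_{l\le|\cA|}(b_l-3\epsilon)-o(t).
\end{equation}
Relabel the codebooks so that $\cA=\{1,\ldots,j\}$. Let $\nu_l$ be the law of a codebook whose $L$ words are all independent and uniform on the type class of ${\bf v}_l$. By the chain rule and convexity,
$$
I(m_\cA;\cC)\le\sum_{l=1}^k\E\,D\big(P_{\cC_l|{\bf v}_1,\ldots,{\bf v}_{l-1},m_\cA}\,\big\|\,\nu_l\big).
$$
Let $1/\Lambda_l$ be the probability that a uniform word has the required joint type with ${\bf v}_1,\ldots,{\bf v}_{l-1}$. Then $\log\Lambda_l=tI(V_l;V^{l-1})+o(t)$, so $\Lambda_l\le L$ for large $t$. For $l\le j$, the $l$-th term equals $\log\Lambda_l$. For $l>j$, the likelihood ratio is $\Lambda_l/L$ times the number of words having the required type. Its mean is at most $1+\Lambda_l/L\le2$, so the term is at most $\log2$. This proves \eqref{ent}.

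{\it Relays.} Say that a word matches an observation if the pair is typical for $p(v_1,y_1)$, with a sufficiently small fixed tolerance. We use the standard joint typicality estimates \cite[Ch.~2]{elgkim11}. Given the source's variables, ${\bf v}_l$ matches a relay's observation with a probability
$$
\alpha_l\ge\alpha:=e^{-t(a+\epsilon)},
$$
which depends only on the joint type. Any other word is independent of the observation, and matches it with probability at most $e^{-t(I(V_1;Y_1)-\epsilon)}$.

Take $n=\lceil k/\alpha\rceil$. Each relay privately chooses $l$ uniformly, and searches $\cC_l$ with probability $\alpha/\alpha_l$. If it searches and finds a match, it sets $\hat Y_i=(l,m)$, where $m$ is the first matching position. Otherwise $\hat Y_i=0$. Let $\hat Y_i^0$ be the output that would result if only ${\bf v}_l$ were tested. Then $\Pr(\hat Y_i\ne\hat Y_i^0)\le\alpha e^{-t\epsilon}$. By Fano's inequality, both $H(\hat Y_i|\hat Y_i^0)$ and $H(\hat Y_i^0|\hat Y_i)$ are $o(1/n)$.

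{\it Rate.} Given $(\cC,{\bf x},m_1,\ldots,m_k)$, the output $\hat Y_i^0$ equals each $(l,m_l)$ with probability $\alpha/k$, and is $0$ otherwise. With ${\bf y}_1$ the observation of the first relay, it follows that
$$
nI({\bf y}_1;\hat Y_1|{\bf x},\cC)\le nH(\hat Y_1|{\bf x},\cC,m_1,\ldots,m_k)\le tk(a+\epsilon)+O(1).
$$
The pattern of which relay reports which $l$ in $\hat Y_1^0,\ldots,\hat Y_n^0$ is independent of the source's variables. The numbers of reports for $l=1,\ldots,k$ converge to independent Poisson variables of mean one. So the size of the reported set converges in law to $J$. By data processing and \eqref{ent},
$$
I({\bf x};\hat Y_1,\ldots,\hat Y_n|\cC)\ge I(m_1,\ldots,m_k;\hat Y^0_1,\ldots,\hat Y^0_n|\cC)-o(1)\ge t\,\E\sum_{l\le J}(b_l-3\epsilon)-o(t).
$$
The $\hat Y_i$ are independent and identically distributed given $({\bf x},\cC)$. The expression minimized in \eqref{cf} is therefore a concave function of $|\cS|$, and its minimum occurs at $|\cS|=0$ or $|\cS|=n$. The last two displays bound these two values. Divide by $t$, and let $t\to\infty$ and then $\epsilon\to0$.
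\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th3}]
Let $B$ be large, $B'=B-\sqrt B$, and $s=k/(2B')$, with $k$ so large that $s>1$. Take $X\sim\cN(0,P)$ and $V_l=X+E_l$. The errors $E_l$ are jointly Gaussian and independent of $X$, with variance $s$ and pairwise covariance $-s/(k-1)$. Thus they sum to zero. Couple $V_1$ with $Y_1=X+Z_1$ by $V_1=Y_1+\sqrt{s-1}\,N$. Then $a=\frac12\log\frac s{s-1}$ and $I(V_1;Y_1)-a=I(V_1;X)$, so
$$
\sum_{l\le j}b_l=\frac12\log\det\frac{\Cov V^j}{s}
=\frac{j-1}2\log\frac k{k-1}+\frac12\log\Big(\frac{k-j}{k-1}+2PB'\,\frac jk\Big).
$$
For $2PB'>1$ and large $k$, this is strictly increasing in $j$, so all $b_l>0$.

The bound of Lemma \ref{plant} holds for these Gaussian variables by discretization. Round $X$ toward zero to a finite grid, obtaining $X'$. Let $V_l'$ and $Y_1'$ be finite quantizations of $V_l$ and $X'+Z_1$, with the same quantizer for every $l$. Then $I(V_l';V'^{\,l-1})\le I(V_l;V^{l-1})$. Since $Z_1$ is independent of $X$,
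$$
I(V_1';Y_1'|X')\le I(V_1,X;Z_1)=a .
$$
As the grids are refined, $\liminf I(V_1';Y_1')\ge I(V_1;Y_1)$ by lower semicontinuity. Each quantity in the lemma is thus at least as favorable in the limit.

Now let $k\to\infty$. Then $ka\to B'$ and $J/k\to q$ in probability, and bounded convergence gives
$$
\limsup_{n\to\infty}C_n(B)\ge\min\Big\{\frac q2+\frac12\log(1-q+2qPB'),\ \sqrt B\Big\}.
$$
For large $B$ the first term is the smaller one, and it equals $\frac12\log(1+2PB)+\frac12(q+\log q)+o(1)$.
\end{IEEEproof}

In this rate, $\frac12\log q$ is the loss from duplicate reports, and $q/2$ is the gain from the cancellation of errors. The number of relays used is at least exponential in $B$, whereas Proposition \ref{prop} rules out any constant gain when $B\to\infty$ with $B\le n=o(B^{4/3})$. We do not know where between these two ranges Gaussian compress-and-forward stops being asymptotically optimal.

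\end{document}
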